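# Approximate Decoupling of Continuous-Time Periodic Systems: A State-Counting Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines the least order of a linear time-varying controller that decouples a continuous-time linear periodic system, with stability, to any accuracy. The closed loop must approach a fixed stable, nonsingular, diagonal or block-diagonal model in the $L_2$-induced norm, and no bound is placed on the gains. The system is assumed to be strictly proper, analytic, controllable, and right invertible, to have no zeros on the imaginary axis, and to satisfy a constant-rank condition that is automatic for time-invariant systems. Under state feedback, solvability is equivalent to one inequality between dimensions, and periodic gains suffice. Order zero is the approximate form of Morgan's problem with stability. The same inequality applies to feedback from an observable measurement if the controller has at least one state, or if the first Markov parameter of the measurement has rank at least two at all times. For time-invariant systems, we also find every stable, strictly proper, nonsingular transfer matrix that can be approached with a given controller order.**

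## I. Introduction

A control law decouples a system if each output, or each block of outputs, responds only to its own reference. Morgan [1] asked when static state feedback can do this. The answer for square time-invariant systems was found in [2], and time-varying systems were considered in [3]. Dynamic compensation decouples every right-invertible time-invariant system [4], and the question then becomes how much dynamics must be added; see also [5].

Kučera gave conditions for static decoupling with stability of nonsquare systems, first in the time-invariant case [6] and then in the discrete-time periodic case [7]. They require a search for several lists of integers. The underlying idea is that states which feedback can make unobservable may take the place of compensator states. In particular, they can hold the copies of the unstable zeros that the decoupled channels need.

We ask how far this idea reaches when the gains vary in time and an arbitrarily small error is allowed. Approximate noninteraction by time-invariant compensators of unrestricted order was studied in [8] and [9]. Periodic control has been used to alter the zeros of averaged models [10] and of sampled models [11]. Here the order is prescribed, and the error is measured in continuous time, uniformly over all references of unit energy.

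The first contribution is a solvability condition for continuous-time periodic systems that satisfy the assumptions of Section III. With the measurements specified in Section IV, a system with $n$ states and $p$ outputs can be decoupled to any accuracy by controllers of order $r$ if and only if

$$\sum_i \nu_i+n_-+2p-\operatorname{rank}CB\le n+r .$$

Here $n_-$ is the number of stable zeros, and $\nu_i$ is the number of unstable zero modes that the $i$th output block excites. Periodic gains attain this bound, and no other time variation improves on it. The saving over time-invariant controllers can be arbitrarily large.

The second contribution concerns time-invariant systems under the same assumptions. We obtain the least order needed to approach any given stable, strictly proper, nonsingular transfer matrix.

The construction has two close antecedents. Willems [12] identified the states that can be reached quickly with a small output. Abdelgalil and Georgiou [13], completing a program of Brockett, showed that state feedback on a controllable time-invariant system produces any transition matrix of positive determinant in any time. We need a linear feedback that produces a prescribed transition matrix *and* keeps the output small. The output feedback case also uses averaging, as in the work on Brockett's stabilization problem [14], [15].

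The results concern approximate decoupling in continuous time. They do not address the exact or the discrete-time problem, and they give no bounds on control effort or noise sensitivity.

## II. Periodic Systems

Consider the system

$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and the coefficients are real analytic with period $T$. Constant coefficients are included. By analyticity, a controllable or observable system has that property on every interval.

An analytic periodic family of subspaces of constant dimension has an analytic basis of twice the period. We replace $T$ by a multiple whenever such a basis, or a real Floquet form, is needed.

A system is *stable* if its transition matrix satisfies $\|\Phi(t,s)\|\le ce^{-a(t-s)}$ for $t\ge s$ and some $a,c>0$. We identify a stable system with its input-output operator on $L_2(0,\infty)$ from zero initial state, and we use the induced norm.

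The *kernel* of an analytic system is $k(t,s):=C(t)\Phi(t,s)B(s)$, defined for all $t$ and $s$. As $t$ varies, the rows of $k(t,\cdot)$ span a finite-dimensional real space of functions, called the *row space* of the system. Its dimension $d$ is the *degree*. For a time-invariant system, this is the McMillan degree. A basis of the row space gives a factorization

$$k(t,s)=\alpha(t)\beta(s) \tag{2}$$

in which $\alpha$ has $d$ independent columns and $\beta$ has $d$ independent rows. By analyticity, they are independent on every interval.

A *model* is a stable square system of the form (1), of any order and period. It is *nonsingular* if, on every bounded interval, the outputs it produces from rest are dense in $L_2$. For a time-invariant model, this means that the transfer matrix is nonsingular.

## III. The Zero Dynamics

Put $\mathcal S_1(t):=\operatorname{Im}B(t)$ and $\mathcal N_j(t):=\mathcal S_j(t)\cap\operatorname{Ker}C(t)$. Let $\mathcal S_{j+1}(t)$ be spanned by $\mathcal S_j(t)$ and the vectors $A(t)w(t)-\dot w(t)$, where $w$ is any smooth function with values in $\mathcal N_j$. We make three assumptions.

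(A1) The dimensions of $\mathcal S_j(t)$ and $\mathcal N_j(t)$ do not depend on $t$.

The sequence then becomes stationary, and we denote its limit by $\mathcal S(t)$.

(A2) The system is controllable, and it is right invertible in the sense that $C(t)\mathcal S(t)=\mathbb R^p$.

The class of $Aw-\dot w$ modulo $\mathcal S_j(t)$ depends only on $w(t)$, and it vanishes if $w(t)\in\mathcal N_{j-1}(t)$. Thus

$$\dim\mathcal S_{j+1}-\dim\mathcal S_j\le\dim\mathcal N_j-\dim\mathcal N_{j-1},$$

where $\mathcal N_0:=0$. Summing over $j$ and using (A2) gives

$$\operatorname{rank}B\ge p. \tag{3}$$

Let $H(t)$ be an analytic periodic matrix of full row rank with kernel $\mathcal S(t)$. Then $HB=0$, and $\bar C:=\begin{bmatrix}C\\H\end{bmatrix}$ has full row rank by (A2). If $w$ has values in $\operatorname{Ker}\bar C$, then $(\dot H+HA)w=H(Aw-\dot w)=0$. Hence $\dot H+HA=A_zH+LC$ for unique periodic matrices $A_z$ and $L$. Whatever the input, $z:=Hx$ obeys

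$$\dot z=A_zz+L(t)y. \tag{4}$$

By Floquet's theorem, we may choose $H$ so that $A_z$ is constant. We call its eigenvalues the *zeros* of (1).

(A3) No zero lies on the imaginary axis.

For a time-invariant system, (A1) always holds and $\mathcal S$ is the strongly reachable subspace. Right invertibility and the invariant zeros then have their usual meaning [16], [17].

Write $A_z=\operatorname{diag}(A_-,A_+)$, where $A_-$ has the $n_-$ stable zeros and $A_+$ has the $n_+$ unstable zeros. Split $z$ and the rows of $L$ accordingly.

Let $y$ be partitioned into blocks $y_i$ of sizes $p_i$, and let $L_i$ be the corresponding columns of $L$. Denote by $\mathcal K_i(t)$ the subspace that (4) reaches at time $t$ using $y_i$ alone. It is spanned by the columns of $e^{A_z(t-\tau)}L_i(\tau)$, with $\tau$ ranging over any interval. Being invariant under $e^{A_zT}$, it splits as $\mathcal K_i^-\oplus\mathcal K_i^+$. We define

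$$\nu_i:=\dim\mathcal K_i^+(t), \tag{5}$$

which is the rank of a controllability Gramian and does not depend on $t$. Since (1) is controllable, the subspaces $\mathcal K_i^\pm(t)$ together span $\mathbb R^{n_\pm}$.

Finally, let $E(t)$ be an analytic periodic matrix whose columns form an orthonormal basis of $(\operatorname{Im}C(t)B(t))^\perp$. It has $p-\operatorname{rank}CB$ columns.

## IV. Problem Formulation

The controller receives a reference $v\in\mathbb R^p$ and a measurement $y_m=C_m(t)x$, where $C_m$ is analytic and $T$-periodic. A *controller of order* $r$ has the form

$$\begin{bmatrix}u\\ \dot\eta\end{bmatrix}=K(t)\begin{bmatrix}y_m\\ \eta\end{bmatrix}+G(t)v,\qquad \eta\in\mathbb R^r, \tag{6}$$

with bounded measurable gains, not necessarily periodic. We consider three situations:

(M1) $C_m=I$.

(M2) The pair $(C_m,A)$ is observable, and $r\ge1$.

(M3) The pair $(C_m,A)$ is observable, and $\operatorname{rank}C_m(t)B(t)\ge2$ for all $t$.

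A model $M$ can be *matched with order* $r$ if, for every $\varepsilon>0$, some controller (6) makes the closed loop stable and brings the operator from $v$ to $y$ within $\varepsilon$ of $M$.

*The Approximate Decoupling Problem*: Given (1), the partition of $y$, and $r\ge0$, find a nonsingular model, block diagonal with blocks of size $p_i\times p_i$, that can be matched with order $r$. □

The model is fixed before the accuracy is chosen. Interaction therefore cannot be reduced merely by attenuating or slowing down the response. Morgan's problem corresponds to (M1), $r=0$, and $p_i=1$.

A controller (6) is a static feedback for the *extended system* obtained by adjoining $r$ integrators, each with its own input and measurement. The extension replaces $\mathcal S_j$ by $\mathcal S_j\oplus\mathbb R^r$. It preserves (A1)–(A3), observability, equation (4), and $\operatorname{Im}CB$. In Section V and in all proofs, $x$, $A$, $B$, $C$, $C_m$, $H$, and $\mathcal S$ refer to the extended system, whose order is $N:=n+r$.

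## V. Jumps of the State

Constant state feedback changes $A$ by a matrix with image in $\operatorname{Im}B$. We show that periodic feedback can imitate a change with image in the larger subspace $\mathcal S$.

A *burst* is a piecewise continuous gain $K$ applied on an interval $[t_0,t_1]$, with $G=0$. If $\Phi$ is the closed-loop transition matrix, the *effect* of the burst is $\Phi(t_1,t_0)$ and its *cost* is

$$t_1-t_0+\int_{t_0}^{t_1}\|C(t)\Phi(t,t_0)\|^2dt.$$

A nonsingular matrix $R$ is a *jump at* $t_0$ if there are bursts starting at $t_0$ whose effects tend to $R$ and whose costs tend to zero. The set of these jumps is denoted by $\mathcal J(t_0)$.

A burst on $[t_0,t_1]$ may be preceded by $R_1\in\mathcal J(t_0)$ and followed by $R_2\in\mathcal J(t_1)$. Precisely, there are bursts whose effects and costs tend to

$$R_2\Phi(t_1,t_0)R_1\quad\text{and}\quad t_1-t_0+\int_{t_0}^{t_1}\|C(t)\Phi(t,t_0)R_1\|^2dt. \tag{7}$$

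To obtain them, first choose a burst for $R_2$. Then choose one for $R_1$ so short that delaying the two later gains by its length changes their effects and costs negligibly. Taking $t_1=t_0$ shows that $\mathcal J(t_0)$ is closed under multiplication.

For a subspace $\mathcal W$, define the group

$$\Gamma(\mathcal W):=\{R\mid \operatorname{Im}(R-I)\subset\mathcal W,\ \det R>0\}.$$

In a basis that begins with a basis of $\mathcal W$, it consists of the matrices $\begin{bmatrix}R_{11}&R_{12}\\0&I\end{bmatrix}$ with $\det R_{11}>0$.

*Lemma 1*. Let $\mathcal J$ be closed under multiplication and contain $\Gamma(\mathcal W)$. Let $w\in\mathcal W$, $e\notin\mathcal W$, and let $f$ be a row with $fw=1$ and $fe=0$. If $I+ef\in\mathcal J$, then $\Gamma(\mathcal W+\mathbb Re)\subset\mathcal J$.

*Proof*. Choose a row $g$ with $ge=1$ and $g\mathcal W=0$. Then $Q:=(I+ef)(I-wg)$ belongs to $\mathcal J$. It fixes $\operatorname{Ker}f\cap\operatorname{Ker}g$ pointwise, and $Qw=w+e$, $Qe=-w$. Therefore $Q^6=I$, and $\mathcal J$ contains

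$$Q^5\,\Gamma(\mathbb Rw)\,Q=\Gamma(\mathbb Re).$$

Use a basis that begins with a basis of $\mathcal W$ followed by $e$. The groups $\Gamma(\mathcal W)$ and $\Gamma(\mathbb Re)$ allow us to multiply any of the first $\dim\mathcal W+1$ rows by a positive number, and to add to it a multiple of any other row. These operations generate $\Gamma(\mathcal W+\mathbb Re)$. □

*Lemma 2*. Under (A1) and one of (M1)–(M3), we have $\Gamma(\mathcal S(t_0))\subset\mathcal J(t_0)$ for every $t_0$.

*Proof*. Apply a constant gain $K/\delta$ for a time $\delta$ and let $\delta\to0$. The transition matrix stays bounded, so

$$\exp\big(B(t_0)KC_m(t_0)\big)\in\mathcal J(t_0). \tag{8}$$

Under (M1), these exponentials generate the connected group $\Gamma(\operatorname{Im}B(t_0))$. Steps 1 and 2 obtain this group under (M2) or (M3).

*Step 1.* Choose constant matrices $U$ and $V$ such that $VC_mBU$ is nonsingular near $t_0$. Under (M2) they select one controller state, and under (M3) the product has size two. Near $t_0$, take smooth coordinates $(x_1,x_2)$ with $x_1=Vy_m$ and $\operatorname{Im}BU=\{x_2=0\}$.

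Let $A_{ij}$ be the blocks of the system matrix in these coordinates, and write $y_m=C_1x_1+C_2x_2$. Under (M2), we have $A_{12}=0$. Feedback can add any linear function of $x_1$ and $C_2x_2$ to $\dot x_1$ without changing the equation for $x_2$. By (8), every matrix $\operatorname{diag}(R_{11},I)$ with $\det R_{11}>0$ is a jump at all times near $t_0$.

Fix a matrix $R_{12}$ and a short interval $[t_0,t_1]$. Let $\Phi_2(t)$ be the transition matrix of $A_{22}$ from $t_0$. Suppose that $A_{12}\Phi_2\xi$ and $C_2\Phi_2\xi$ vanish on the interval. Then $(0,\Phi_2\xi)$ is a free motion with zero measurement, and observability gives $\xi=0$. Consequently, there are smooth $Y_0$ and $\Lambda$ with

$$\int_{t_0}^{t_1}(Y_0A_{12}+\Lambda C_2)\Phi_2\,dt=R_{12}.$$

Put $Y:=Y_0+\lambda\Theta$. Here $\Theta=1$ under (M2), and $\Theta$ is the rotation through the angle $\lambda^2t$ under (M3). For large $\lambda$, we have $\det Y>0$ and $Y^{-1}=O(1/\lambda)$. Add

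$$-(A_{11}+Y^{-1}\dot Y)x_1+Y^{-1}\Lambda C_2x_2$$

to $\dot x_1$. The variable $\chi:=Yx_1$ then satisfies

$$\dot\chi=(YA_{12}+\Lambda C_2)x_2,\qquad \dot x_2=A_{22}x_2+A_{21}Y^{-1}\chi.$$

The matrix $\Omega(t):=\int_{t_0}^t\lambda\Theta A_{12}\,d\tau$ is zero under (M2). Under (M3), it is $O(1/\lambda)$ by integration by parts. In the variables $\tilde\chi:=\chi-\Omega x_2$ and $x_2$, the coefficients therefore converge uniformly, as $\lambda\to\infty$, to those of

$$\dot{\tilde\chi}=(Y_0A_{12}+\Lambda C_2)x_2,\qquad \dot x_2=A_{22}x_2.$$

Precede this burst by $\operatorname{diag}(Y(t_0)^{-1},I)$ and follow it by $\operatorname{diag}(Y(t_1),I)$. The effect in (7) tends to $\begin{bmatrix}I&R_{12}\\0&\Phi_2(t_1)\end{bmatrix}$. Between the two jumps, $x_1=Y^{-1}\chi$ tends to zero and $x_2$ tends to $\Phi_2x_2(t_0)$, so the limiting cost is $O(t_1-t_0)$. Letting $t_1\to t_0$, and using the block-diagonal jumps, gives $\Gamma(\operatorname{Im}B(t_0)U)\subset\mathcal J(t_0)$.

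*Step 2.* All matrices in this step are evaluated at $t_0$. Suppose that $\operatorname{Im}BU\subset\mathcal W\subsetneq\operatorname{Im}B$ and $\Gamma(\mathcal W)\subset\mathcal J(t_0)$. Choose $w\in\operatorname{Im}BU$ and a combination $f$ of the rows of $C_m$ with $fw=1$. Choose $e\in\operatorname{Im}B\setminus\mathcal W$, and subtract a multiple of $w$ to obtain $fe=0$. Then $I+ef=\exp(ef)$ is a jump by (8). Repeated use of Lemma 1 yields $\Gamma(\operatorname{Im}B)\subset\mathcal J(t_0)$.

*Step 3.* Assume that $\Gamma(\mathcal S_j(t))\subset\mathcal J(t)$ for all $t$. Suppose also that $\mathcal S_j(t_0)\subset\mathcal W\subsetneq\mathcal S_{j+1}(t_0)$ and $\Gamma(\mathcal W)\subset\mathcal J(t_0)$. There is a smooth $w$ with values in $\mathcal N_j$ such that $e:=(Aw-\dot w)(t_0)\notin\mathcal W$. In particular, $w(t_0)\ne0$, and we can choose $f$ with $fw(t_0)=1$ and $fe=0$.

The open-loop transition matrix $\Psi_\tau$ from $t_0$ to $t_0+\tau$ satisfies

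$$\Psi_\tau w(t_0)=w(t_0+\tau)+\tau e+O(\tau^2). \tag{9}$$

For $\delta>0$, put

$$R_1:=I+\frac{w(t_0)f}{\delta},\qquad R:=\Psi_\delta R_1-\frac{w(t_0+\delta)f}{\delta},\qquad R_2:=R(\Psi_\delta R_1)^{-1}.$$

By (9), $R\to I+ef$ as $\delta\to0$. Thus $R_1$ and $R_2$ have positive determinants for small $\delta$. The images of $R_1-I$ and $R_2-I$ are spanned by $w(t_0)$ and $w(t_0+\delta)$, respectively. Hence $R_1\in\mathcal J(t_0)$ and $R_2\in\mathcal J(t_0+\delta)$.

Apply (7) with zero gain between these jumps. The effect is $R$. Since $Cw=0$, equation (9) shows that $C(t_0+\tau)\Psi_\tau R_1$ is bounded uniformly for $0\le\tau\le\delta$. The cost is therefore $O(\delta)$, and $I+ef\in\mathcal J(t_0)$. Lemma 1 enlarges $\mathcal W$ by $e$. Repetition gives $\Gamma(\mathcal S_{j+1}(t_0))\subset\mathcal J(t_0)$, and induction on $j$ completes the proof. □

*Lemma 3*. Under the assumptions of Lemma 2, let

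$$\dot x=\tilde A(t)x+B(t)\tilde G(t)v,\qquad y=C(t)x \tag{10}$$

be stable, with smooth $T$-periodic coefficients and $\operatorname{Im}(\tilde A-A)(t)\subset\mathcal S(t)$. Then (10) is a limit in norm of stable closed loops with piecewise continuous $T$-periodic gains.

*Proof*. Let $h$ be a small submultiple of $T$, and put $t_j:=jh$. By Lemma 2, there is a burst starting at $t_j$ whose cost is at most $h^2$ and whose effect is within $h^2$ of $I+h(\tilde A-A)(t_j)$. Choose these bursts periodically. Between them, set $K=0$ and $G=\tilde G$. Below, $c$ denotes constants independent of $h$.

Let $\Phi$ and $\tilde\Phi$ be the transition matrices of this loop and of (10), with $\|\tilde\Phi(t,s)\|\le ce^{-2a(t-s)}$. From $t_j$ to $t_{j+1}$, both equal $I+h\tilde A(t_j)+O(h^2)$. For $\Delta:=t_j-t_i\ge0$ and small $h$, the discrete Gronwall inequality gives

$$\|\Phi(t_j,t_i)-\tilde\Phi(t_j,t_i)\|\le ce^{-2a\Delta}(e^{ch\Delta}-1)\le che^{-a\Delta}.$$

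The loop is therefore stable. The last bound extends to any two instants outside the bursts, because the additional factors at the two ends are $I+O(h)$.

Put $g(t):=1+\|C(t)\Phi(t,t_j)\|$ during the burst starting at $t_j$, and $g(t):=0$ outside the bursts. Since $G$ vanishes during the bursts, the kernels of the two systems differ by at most

$$ce^{-a(t-s)}\big(h+g(t)+g(s)\big),\qquad t\ge s.$$

The integral of $g^2$ over each $[t_j,t_{j+1}]$ is at most $2h^2$. Hence $\int g^2(t)e^{-a|t-s|}dt\le ch$ for every $s$. By the Cauchy–Schwarz inequality,

$$\int_0^\infty g^2(t)\Big(\int_0^te^{-a(t-s)}|v(s)|\,ds\Big)^2dt\le \frac{ch}{a}\|v\|^2.$$

The term containing $g(s)$ is treated by passing to the adjoint. The error in norm is thus $O(\sqrt h)$. □

The condition $\operatorname{Im}(\tilde A-A)\subset\mathcal S$ says that (10) retains equation (4). The free dynamics of all other coordinates can be chosen at will, subject to stability.

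## VI. Counting the States

Let $M$ be a model with kernel $k$. Feeding its output into (4) gives the *augmented model* $M_a$, with output $(y,z)$. The kernel from $v$ to $z$ is

$$k_z(t,s):=\int_s^te^{A_z(t-\tau)}L(\tau)k(\tau,s)\,d\tau. \tag{11}$$

We denote by $k_+$ its rows that correspond to $z_+$.

*Lemma 4*. Assume (A1)–(A3), and let $M$ be matched with order $r$ from any measurement. Then

$$k_+(t,s)=-\int_t^\infty e^{A_+(t-\tau)}L_+(\tau)k(\tau,s)\,d\tau,\qquad t,s\ge0, \tag{12}$$

and, for almost all $t\in(0,1)$,

$$\deg M_a+\operatorname{rank}E^{\mathsf T}(t)k(t,t)\le n+r. \tag{13}$$

*Proof*. Take stable closed loops converging to $M$, with transition matrices $\Phi_j$ and reference gains $G_j$. If $v$ has compact support, then $z_+$ tends to zero in each loop. By (4),

$$\int_0^\infty e^{-A_+\tau}L_+(\tau)y(\tau)\,d\tau=0.$$

This condition is continuous in $y\in L_2$, so it holds for $y=Mv$. Since $v$ is arbitrary, $\int_s^\infty e^{-A_+\tau}L_+(\tau)k(\tau,s)\,d\tau=0$. Together with (11), this proves (12).

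On $L_2(0,1)$, the map from $y$ to $z$ is bounded. The closed-loop operators from $v$ to $\bar Cx=(y,z)$ therefore converge in norm to $M_a$ on this space. Factor the kernel of $M_a$ as in (2), and let $\alpha_y$ be the first $p$ rows of $\alpha$. For $0<t<1$, the matrices

$$P(t):=\int_t^1\alpha^{\mathsf T}\alpha\,d\tau,\qquad Q(t):=\int_0^t\beta\beta^{\mathsf T}ds$$

are nonsingular and have size $\deg M_a$. Define also

$$P_j(t):=\int_t^1\alpha^{\mathsf T}(\tau)\bar C(\tau)\Phi_j(\tau,t)\,d\tau,\qquad Q_j(t):=\int_0^t\Phi_j(t,s)B(s)G_j(s)\beta^{\mathsf T}(s)\,ds.$$

Applying the operators to $\beta^{\mathsf T}$ gives $\bar CQ_j\to\alpha Q$ in $L_2(0,1)$. Applying their adjoints to $\alpha$ gives $P_jBG_j\to P\beta$ in $L_2(0,1)$. Pairing the input $\beta^{\mathsf T}$ on $(0,t)$ with the output weight $\alpha$ on $(t,1)$ gives $P_j(t)Q_j(t)\to P(t)Q(t)$ for every $t$.

Now use $E^{\mathsf T}CB=0$. Along a subsequence, for almost all $t$,

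$$\begin{bmatrix}E^{\mathsf T}C\\P_j\end{bmatrix}\begin{bmatrix}BG_j&Q_j\end{bmatrix}\longrightarrow\begin{bmatrix}0&E^{\mathsf T}\alpha_yQ\\P\beta&PQ\end{bmatrix}.$$

The left side factors through $\mathbb R^N$, so the limit has rank at most $N$. The Schur complement of $PQ$ in the limit is $-E^{\mathsf T}\alpha_y\beta=-E^{\mathsf T}k(t,t)$. This proves (13). □

## VII. Decoupling

*Theorem 1*. Consider a system (1) satisfying (A1)–(A3), and suppose that one of (M1)–(M3) holds. The Approximate Decoupling Problem has a solution if and only if

$$\sum_i\nu_i+n_-+2p-\operatorname{rank}CB\le n+r. \tag{14}$$

The inequality is necessary for every measurement. When it holds, the controllers can be chosen piecewise continuous and periodic, with a period that is a multiple of $T$. If (1) is time invariant, the model can be chosen time invariant.

*Proof*. We begin with necessity. Let $M$ be a solution, with diagonal kernels $k_i$ and row spaces $\mathcal X_i$. The row space of $M$ is $\mathcal X=\bigoplus_i\mathcal X_i$. Let $k_{z,i}$ be the $i$th block of columns of (11).

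Consider the triples of rows $(a,b,\ell)$ that satisfy

$$bk_i(t,t)=0,\qquad ak_i(t,\cdot)+b\,\partial_tk_i(t,\cdot)+\ell k_{z,i}(t,\cdot)=0. \tag{15}$$

We claim that, outside a discrete set of instants, (15) implies

$$a=0,\qquad b=0,\qquad \ell\,\mathcal K_i(t)=0. \tag{16}$$

The functions in (15) belong to a fixed finite-dimensional space. Thus (15) is a finite linear system with coefficients analytic in $t$. Outside a discrete set its rank is locally constant, and each solution extends to an analytic solution on an interval $J$ around $t$.

Start the $i$th block of the model from rest at the beginning of $J$, and let $z$ be the response of (4) to its output $y_i$. Then (15) gives

$$ay_i+b\dot y_i+\ell z=0\quad\text{on }J.$$

The left side is a continuous function of $y_i\in L_2(J)$ with values in the distributions on $J$. Since the model is nonsingular, the identity holds for every smooth $y_i$. Taking $y_i$ supported before $t$ gives $\ell(t)\mathcal K_i(t)=0$. Prescribing $y_i(t)$ and $\dot y_i(t)$ then gives $a(t)=b(t)=0$. The claim follows.

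Fix $t$ at which (13) holds and the claim is valid for all $i$. Put

$$\mathcal U:=\{\ell\mid \ell k_z(t,\cdot)\in\mathcal X\}.$$

By (12), $\mathcal U$ contains all rows that act only on $z_+$. Thus $\mathcal U=\mathcal U_-\oplus\mathbb R^{n_+}$, and

$$\deg M_a\ge\sum_i\dim\mathcal X_i+n_--\dim\mathcal U_-.$$

For $\ell\in\mathcal U$, the second expression in (15) lies in $\mathcal X_i$. Let $e_i$ be the dimension of the space obtained by restricting $\mathcal U_-$ to $\mathcal K_i^-(t)$. From (16),

$$\dim\mathcal X_i\ge p_i+\big(p_i-\operatorname{rank}k_i(t,t)\big)+\nu_i+e_i.$$

The subspaces $\mathcal K_i^-(t)$ span $\mathbb R^{n_-}$, so $\sum_ie_i\ge\dim\mathcal U_-$. Consequently,

$$\deg M_a\ge\sum_i\nu_i+n_-+2p-\operatorname{rank}k(t,t).$$

Since $\operatorname{rank}E^{\mathsf T}k(t,t)\ge\operatorname{rank}k(t,t)-\operatorname{rank}CB$, inequality (13) implies (14).

For sufficiency, we first construct the model. Choose an analytic periodic basis $V_i(t)$ of $\mathcal K_i^+(t)$. The response of $z_+$ to $y_i$ is $V_i\zeta_i$, where

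$$\dot\zeta_i=A_i(t)\zeta_i+B_i(t)y_i \tag{17}$$

is a controllable system of order $\nu_i$. It remains controllable when $y_i$ is generated by integrators. A controllable periodic system can be stabilized by continuous periodic state feedback [18], and uniform approximation makes the gain analytic. Hence we can choose $F_i$ so that (17) together with

$$\dot y_i=F_i(t)\begin{bmatrix}\zeta_i\\y_i\end{bmatrix}+v_i \tag{18}$$

is stable. These equations define a block-diagonal model $M$. It is nonsingular, because (18) can be solved for $v_i$ when $y_i$ is any smooth function that vanishes initially.

The map from $\zeta:=(\zeta_i)$ to $z_+:=\sum_iV_i\zeta_i$ is onto at every instant. Complete $z_+$ by a vector $\xi$ of $\sum_i\nu_i-n_+$ further coordinates, so that $\zeta\mapsto(z_+,\xi)$ is a periodic isomorphism.

Next, choose a smooth periodic basis of $\mathbb R^N$ consisting of:

(i) the columns of a right inverse of $H$ with values in $\operatorname{Ker}C$;

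(ii) the columns of a right inverse of $C$ that has values in $\mathcal S$ and maps $\operatorname{Im}CB$ into $\operatorname{Im}B$;

(iii) a basis of $\mathcal S\cap\operatorname{Ker}C$ whose first $p-\operatorname{rank}CB$ vectors lie in $\operatorname{Im}B$.

The last choice is possible by (3). The coordinates belonging to (i) and (ii) are $z$ and $y$. Denote by $q$ the first $p-\operatorname{rank}CB$ coordinates belonging to (iii). Inequality (14) says exactly that enough coordinates remain to hold $\xi$. Denote any others by $\vartheta$.

In the coordinates $(z_-,\zeta,y,q,\vartheta)$, consider (17) together with

$$\begin{aligned}
\dot y&=\operatorname{col}_i\Big(F_i\begin{bmatrix}\zeta_i\\y_i\end{bmatrix}\Big)+(I-EE^{\mathsf T})v+Eq,\\
\varepsilon\dot q&=-q+E^{\mathsf T}v,\\
\dot z_-&=A_-z_-+L_-y,\qquad \dot\vartheta=-\vartheta.
\end{aligned} \tag{19}$$

For $\varepsilon>0$, this is a cascade of stable systems. It retains (4), and the reference enters through $\operatorname{Im}B$. It therefore has the form (10).

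The output of (19) is $M(v-\varepsilon E\dot q)$. Integration by parts gives $\|ME\dot q\|\le c\|q\|\le c\|v\|$, with $c$ independent of $\varepsilon$. Thus (19) tends to $M$ in norm, and Lemma 3 supplies the controllers. For a time-invariant system, every matrix in (17)–(19) can be chosen constant. □

For a time-invariant system, (14) can be expressed through the classical invariants. Let $\mathcal R^*$ be the largest controllability subspace in $\operatorname{Ker}C$, and let $n_1',\dots,n_p'$ be the infinite zero orders. Then $\dim\mathcal S=\dim\mathcal R^*+\sum_jn_j'$, and $\operatorname{rank}CB$ is the number of orders equal to one [16]. Hence (14) becomes

$$\sum_i\nu_i-n_+\;\le\; r+\dim\mathcal R^*+\sum_j\max(n_j'-2,0). \tag{20}$$

The left side counts the additional copies of the unstable zeros. The right side counts the states available to hold them. Its first two terms are the controller states and the hidden states used in [6]. The third term shows that periodic gains can also use the chains of integrators leading to the outputs, even in a square system.

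## VIII. Model Matching

For time-invariant systems, the bound (13) is exact for each nonsingular time-invariant model, whether diagonal or not.

*Theorem 2*. Consider a time-invariant system (1) satisfying (A2) and (A3), and suppose that one of (M1)–(M3) holds. Let $M(s)$ be a stable, strictly proper, nonsingular $p\times p$ rational matrix. Put

$$Z(s):=(sI-A_z)^{-1}LM(s),\qquad M_1:=\lim_{s\to\infty}sM(s).$$

Then $M$ can be matched with order $r$ if and only if $Z$ is stable and

$$\deg\begin{bmatrix}M\\Z\end{bmatrix}+\operatorname{rank}\begin{bmatrix}CB&M_1\end{bmatrix}-\operatorname{rank}CB\le n+r. \tag{21}$$

In that case, periodic gains suffice.

*Proof*. Necessity follows from Lemma 4. Equation (12) shows that $Z$ is stable, and (13) is (21).

For sufficiency, let $\Pi$ be the orthogonal projection onto the row space of $E^{\mathsf T}M_1$, and put

$$W(s):=I-\Pi+\frac{\Pi}{1+\varepsilon s}.$$

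Then $\|MW-M\|_\infty\le\varepsilon\|sM\|_\infty$. The first Markov parameter of $MW$ has its image in $\operatorname{Im}CB$. By (21), the degree of $\begin{bmatrix}M\\Z\end{bmatrix}W$ is at most $N$.

Take a minimal realization $(\hat A,\hat B,\hat D)$ of this matrix, with output matrix $\hat D=\begin{bmatrix}\hat C\\\hat H\end{bmatrix}$. The identity $(sI-A_z)ZW=LMW$ and the controllability of the realization give

$$\hat H\hat B=0,\qquad \hat H\hat A=A_z\hat H+L\hat C. \tag{22}$$

The matrix $\hat D$ has full row rank. Indeed, $a\hat C+\ell\hat H=0$ implies $a+\ell(sI-A_z)^{-1}L=0$, because $MW$ is nonsingular. The controllability of $(A_z,L)$ then gives $a=0$ and $\ell=0$. Adjoin stable uncontrollable and unobservable states to make the order of the realization equal to $N$.

Choose $B_1$ so that $\hat HB_1=0$ and $\hat CB_1$ is a projection onto $\operatorname{Im}CB$. Replace $\hat B$ by $\hat B+\delta B_1$. For all sufficiently small $\delta\ne0$, this preserves (22) and gives $\operatorname{Im}\hat C\hat B=\operatorname{Im}CB$. It changes the transfer matrix by $O(\delta)$ in norm.

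Now $\hat D\operatorname{Im}\hat B=\bar C\operatorname{Im}B=:\mathcal Y$. Choose right inverses $\hat D^+$ and $\bar C^+$ that map $\mathcal Y$ into $\operatorname{Im}\hat B$ and $\operatorname{Im}B$, respectively. Since $\operatorname{rank}\hat B\le p\le\operatorname{rank}B$, there is an isomorphism from $\operatorname{Ker}\hat D$ onto $\operatorname{Ker}\bar C$ that takes $\operatorname{Im}\hat B\cap\operatorname{Ker}\hat D$ into $\operatorname{Im}B$. Extend it to a nonsingular matrix $X$ by $X\hat D^+=\bar C^+$. Then

$$\bar CX=\hat D,\qquad X\hat B=B\tilde G$$

for some $\tilde G$.

The matrix $\tilde A:=X\hat AX^{-1}$ is stable. By (22), $H\tilde A=A_zH+LC=HA$, so $\operatorname{Im}(\tilde A-A)\subset\mathcal S$. Moreover,

$$C(sI-\tilde A)^{-1}B\tilde G=\hat C(sI-\hat A)^{-1}\hat B.$$

Choosing first $\varepsilon$ and then $\delta$ small brings this matrix arbitrarily close to $M$. Lemma 3 completes the proof. □

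## IX. Examples

*Example 1:* Let $p\ge2$ and

$$\dot z=z+y_1+\dots+y_p,\qquad y_i^{(\kappa)}=u_i+z,\quad i=1,\dots,p.$$

Here $n=\kappa p+1$, the only zero is $s=1$, and $\nu_i=1$ for row-by-row decoupling. If $\kappa=1$ or $\kappa=2$, inequality (14) requires $r\ge p-1$, however the gains vary.

If $\kappa=3$, static periodic state feedback suffices. So does a first-order periodic controller that measures only $y$. By Theorem 2, both can approach the model $(1-s)(1+s)^{-3}I_p$.

Time-invariant controllers need order at least $p-1$ even for $\kappa=3$. To see this, write such a controller as $u=K_1(s)x+K_2(s)v$, with state matrix $A_c$. The determinant of the closed-loop transfer matrix is

$$\frac{(s-1)\det(sI-A_c)\det K_2(s)}{\chi(s)},$$

where $\chi$ is the closed-loop characteristic polynomial. The numerator is a polynomial of degree at most $r+1$. A limit of such loops is time invariant, and the stability of $Z$ forces every entry of a diagonal limit to vanish at $s=1$. If the limit is nonsingular, Hurwitz's theorem gives $p\le r+1$. □

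*Example 2:* Consider the periodic system

$$\dot z=z+\begin{bmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{bmatrix}y,\qquad y^{(\kappa)}=u,$$

with $z,y,u\in\mathbb R^2$ and the full state measured. If the coefficients are frozen at any instant, a rotation of $z$ separates the system into two single-input systems, so no controller state is needed.

For the periodic system, however, $\nu_1=\nu_2=2$, because the sine and the cosine are linearly independent. Theorem 1 shows that the least order for approximate row-by-row decoupling is two if $\kappa\le2$ and zero if $\kappa\ge3$. □

*Example 3:* Let $y^{(\kappa)}=u$ with $\kappa\ge2$, and let $M(s)=(1-s)/(1+s)^2$. The left side of (21) equals three. Static periodic state feedback therefore matches $M$ for the triple integrator. No static time-varying feedback matches it for the double integrator, although $M$ has degree two.

The double integrator also shows that the measurement hypothesis cannot be omitted. With $y_m=y$ and $r=0$, inequality (14) holds. Yet the closed-loop system matrix has zero trace at all times, so the loop is never stable. □

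## References

[1] B. S. Morgan, "The synthesis of linear multivariable systems by state-variable feedback," *IEEE Trans. Autom. Control*, vol. 9, 1964.

[2] P. L. Falb and W. A. Wolovich, "Decoupling in the design and synthesis of multivariable control systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[3] W. A. Porter, "Decoupling of and inverses for time-varying linear systems," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[4] A. S. Morse and W. M. Wonham, "Decoupling and pole assignment by dynamic compensation," *SIAM J. Control*, vol. 8, 1970.

[5] J. M. Dion and C. Commault, "The minimal delay decoupling problem: Feedback implementation with stability," *SIAM J. Control Optim.*, vol. 26, 1988.

[6] V. Kučera, "Diagonal decoupling of linear systems by static-state feedback," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] V. Kučera, "Decoupling periodic systems: An algebraic approach," *IEEE Trans. Autom. Control*, 2025, arXiv:2505.23616.

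[8] J. C. Willems, "Almost noninteracting control design using dynamic state feedback," in *Analysis and Optimization of Systems*. Springer, 1980.

[9] H. L. Trentelman and J. W. van der Woude, "Almost invariance and noninteracting control: A frequency-domain analysis," *Linear Algebra Appl.*, vol. 101, 1988.

[10] S. Lee, S. M. Meerkov, and T. Runolfsson, "Vibrational feedback control: Zeros placement capabilities," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[11] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[12] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[13] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\mathbb R)$," arXiv:2411.18766, 2024.

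[14] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[15] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, 2004.

[16] A. S. Morse, "Structural invariants of linear multivariable systems," *SIAM J. Control*, vol. 11, 1973.

[17] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[18] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, 1969.
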